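# A regularized SQP method whose optimal complexity does not depend on the conditioning of the constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu and Chen proved that a trust-funnel-like regularized SQP method accumulates at KKT points under constant rank, consistency of the linearized constraints and a second order condition. We modify their method, still without a penalty function or a filter, and prove a complexity bound that contains no inverse singular value of the Jacobian, no multiplier bound and no error bound constant. These are replaced by a bound on the curvature of the sublevel sets of the infeasibility.

Suppose that this curvature is bounded, the gradients are Lipschitz, the objective is bounded below with bounded gradient, and the initial infeasibility is at most $\epsilon_c/2$. Then $O(\epsilon^{-2}+\epsilon^{-4/3}\epsilon_c^{-1/3})$ evaluations give a point with unscaled KKT residual at most $\epsilon$ and infeasibility at most $\epsilon_c$. This is optimal among deterministic methods in unrestricted dimension. Under constant rank and one more order of smoothness, a variant needs $O(\epsilon^{-3/2}+\epsilon^{-6/5}\epsilon_c^{-1/5})$ evaluations. If the iterates are bounded and restoration succeeds, constant rank alone makes every accumulation point a KKT point.

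*Key words.* Equality constrained optimization, adaptive regularization, trust funnel, global convergence, evaluation complexity.

## 1. Introduction

Consider the problem
$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. Its Lagrangian is $\mathcal L(x,y)=f(x)+y^Tc(x)$. Write $J=\nabla c^T$, let $P(x)$ be the orthogonal projector onto $\ker J(x)$, and put
$$h(x)=\|c(x)\|,\qquad \chi(x)=\min_y\|\nabla f(x)+\nabla c(x)y\|=\|P(x)\nabla f(x)\|.$$
The KKT conditions read $h=\chi=0$. We call $x$ an *$(\epsilon,\epsilon_c)$-KKT point* if $\chi(x)\le\epsilon$ and $h(x)\le\epsilon_c$.

Stabilized and regularized SQP methods [12, 19, 20] treat rank deficient Jacobians through systems such as
$$\begin{pmatrix}B_k&\nabla c_k\\ \nabla c_k^T&-v_kI\end{pmatrix}\begin{pmatrix}d\\y\end{pmatrix}=-\begin{pmatrix}\nabla f_k\\c_k\end{pmatrix}.\tag{2}$$
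Qiu and Chen [18] choose $v_k$ by comparing $v_k\|y\|$ with the permitted infeasibility, inside a trust funnel [13]. Their main result (Theorems 3.17 and 3.23) says that the accumulation points of a specified subsequence are KKT points. It assumes bounded iterates and matrices, Lipschitz gradients and successful restoration. Near feasible accumulation points it also assumes consistent linearizations, a second order sufficient condition and constant rank. We read the last condition as holding in a full neighborhood, which is how their proof uses it. No global rate is given.

Stronger results are known for other methods.

- Augmented Lagrangian methods reach KKT points under an error bound or a Polyak–Łojasiewicz condition [1, 16].
- An SQP method reaches an $(\epsilon,\epsilon^2)$-KKT point in $O(\epsilon^{-2})$ iterations, with a constant that depends on the least singular value of $J$ [9]. For second order methods see [10].
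- Without a constraint qualification, $O(\epsilon^{-2})$ is known for a residual scaled by the size of the multiplier [8]. Bounds for the unscaled residual have worse exponents [4, 7, 14].
- Riemannian methods have bounds that depend only on the geometry [5], but they assume an exact retraction onto the feasible set.

In this paper the conditioning of $J$ is replaced by the curvature
$$\kappa(x)=\sup_{0\ne p\in\ker J(x)}\frac{\operatorname{dist}\big(x+p,\ \{z:h(z)\le h(x)\}\big)}{\|p\|^2}\in[0,\infty],\tag{3}$$
with $\sup\emptyset=0$. It is locally bounded under the hypotheses of [18]. It also remains bounded when regular constraints are composed with an arbitrarily ill-conditioned immersion (Lemma 3.3).

Let $\kappa$ bound (3), let $L_f\ge1$ and $L_c$ be Lipschitz constants of $\nabla f$ and $\nabla c$, let $G$ bound $\|(I-P)\nabla f\|$, and let $\Delta$ bound the decrease of $f$. For small $\epsilon$, we show that the worst-case number of evaluations needed by deterministic methods from a nearly feasible point has exact order
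$$\mathcal N=\frac{\Delta}{\epsilon^2}\Big(L_f+\min\big\{\Lambda,\ \kappa G+(\Lambda\kappa^2\epsilon^2)^{1/3}\big\}\Big),\qquad \Lambda=\frac{L_c\Delta}{\epsilon_c}.\tag{4}$$
Our method attains this order without knowing any of these constants.

The branch $\Lambda$ is what an exact penalty parameter of order $\Delta/\epsilon_c$ yields (compare [7]), and we claim no novelty for it. The other branch and its optimality are, to our knowledge, new. That branch gives $O(\epsilon^{-2})$ whenever $\epsilon_c\ge\epsilon^2$, however small the nonzero singular values of $J$ are.

The ingredients of the method have a history. Second order corrections go back to [11], and tangential steps with controlled infeasibility to [3, 8, 13]. Our choice of regularization is Morozov's discrepancy principle, as used by Hanke [15] and, in effect, in [18]. The point exploited here is that one such correction turns a *distance* $\varrho$ from a sublevel set into an increase $O(L_c\varrho^2)$ in *infeasibility*, whatever the conditioning.

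Norms are Euclidean or induced, and a subscript $k$ denotes evaluation at $x_k$. Complexity counts the points at which the functions and their derivatives are evaluated. Subproblems are solved exactly.

Section 2 describes the algorithm and Section 3 proves its convergence and complexity. Section 4 gives a second order variant, Section 5 proves the lower bounds, and Section 6 lists limitations.

## 2. Algorithm description

### 2.1. Regularization and computing step

Let $\tau>0$ be the increase in infeasibility allowed in one iteration, and let $B_k$ be symmetric positive definite. The direction $d_k$ minimizes $\nabla f_k^Td+\frac12d^TB_kd$ subject to one of the constraints
$$\text{(N)}\quad J_kd=0,\qquad\qquad\text{(R)}\quad\|c_k+J_kd\|\le h_k+\tau/2.$$
The point $d=0$ is feasible for (N) and strictly feasible for (R). In both cases there is therefore a $y_k$ with
$$\nabla f_k+B_kd_k+\nabla c_ky_k=0.\tag{5}$$
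For type (R), either $y_k=0$, or $(d_k,y_k)$ solves (2) with $v_k\|y_k\|=h_k+\tau/2$.

Given a radius $s$, put
$$p_k=\min\{1,s/\|d_k\|\}\,d_k,\qquad \pi_k=-\nabla f_k^Tp_k,\qquad \mu_k=(-\nabla f_k^Td_k)^{1/2},$$
with $p_k=0$ if $d_k=0$.

The trial point $z=x_k+p_k$ is then corrected. For $v>0$, let $e(v)$ minimize $\|c(z)+J(z)e\|^2+v\|e\|^2$. This is a system of the form (2), with $B_k=I$ and no objective gradient. The residual $r(v)=\|c(z)+J(z)e(v)\|$ is nondecreasing in $v$. It tends to $h(z)$ as $v\to\infty$, and to the least squares residual $r(0)$ as $v\to0$.

**Algorithm 1 (Correction).**

1. If $h(z)\le h_k+\tau$, return $e=0$.
2. Otherwise, if $r(0)\ge h_k+\tau/2$, report failure.
3. Otherwise return $e=e(v)$ for the largest $v\in\{2^i:i\in\mathbb Z\}$ with $r(v)\le h_k+\tau/2$.

### 2.2. A trust-funnel-like framework

The trial is *accepted* if Algorithm 1 returns an $e$ with
$$\|e\|\le\|p_k\|,\qquad f(z+e)\le f_k-\pi_k/2,\qquad h(z+e)\le h_k+\tau.\tag{6}$$

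**Algorithm 2 (Sweep).** The input is a width $h^{\max}$, an integer $N\ge1$ and a point with $h\le h^{\max}/2$. Set $\tau=h^{\max}/(4N)$. Keep one radius for each type, initially $1$. Perform $2N$ iterations, alternately of type (N) and (R):

1. Compute $p_k$ with the radius of the current type, and apply Algorithm 1.
2. If the trial is accepted, set $x_{k+1}=z+e$ and double that radius. Otherwise set $x_{k+1}=x_k$ and halve it.

We call these *$f$-iterations*. Each uses at most two new evaluation points. By (6), $f$ never increases during a sweep, and $h\le h^{\max}$ throughout.

### 2.3. Feasibility restoration

As in [18], restoration uses Levenberg–Marquardt steps. An *$h$-iteration* computes
$$w_k=-(J_k^TJ_k+h_kI)^{-1}J_k^Tc_k,\qquad q_k=-c_k^TJ_kw_k.$$
It sets $x_{k+1}=x_k+\alpha w_k$ for the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
$$h(x_k+\alpha w_k)\le h_k-\alpha q_k/(4h_k).\tag{7}$$

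### 2.4. The whole algorithm

**Algorithm 3 (Main algorithm).** Choose $x_0$, nonincreasing widths $h_j^{\max}>0$ and integers $N_j\ge1$ with
$$\sum_j (h_j^{\max})^{1/2}<\infty,\qquad N_jh_j^{\max}\to\infty.\tag{8}$$
For example, take $h_j^{\max}=2^{-j}$ and $N_j=(j+1)2^j$. For $j=0,1,\dots$:

1. Perform $h$-iterations until $h\le h_j^{\max}/2$.
2. Run Algorithm 2 with $h_j^{\max}$ and $N_j$. Let $k_j$ be an iteration of type (R) in this sweep with the least $\mu_k$.

For prescribed tolerances we use the **fixed tolerance variant**. It restores once, to a point $\hat x$ with $h(\hat x)\le\epsilon_c/2$. It then runs Algorithm 2 with $h^{\max}=\epsilon_c$ and $N=1,2,4,\dots$, each time from $\hat x$, and stops as soon as $\chi_k\le\epsilon$.

## 3. Global convergence

**Assumption 3.1.**

- **(A1)** The iterates are bounded.
- **(A2)** $\nabla f$ and $\nabla c$ are Lipschitz, with constants $L_f\ge1$ and $L_c>0$, on a convex set $\Omega$ that contains the closed ball of radius 2 about each iterate.
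- **(A3)** $I\preceq B_k\preceq MI$.

Under (A1), locally Lipschitz gradients give (A2). Bounded Hessian approximations satisfy (A3) after a shift.

Let $F=c^{-1}(0)$. The *error bound* holds at $x^*\in F$ if $\operatorname{dist}(x,F)\le\gamma h(x)$ for some $\gamma>0$ and all $x$ near $x^*$. Constant rank near $x^*$ implies it. Indeed, by the rank theorem $F$ is then locally defined by components of $c$ with independent gradients.

### 3.1. Preliminary results

The first lemma collects known consequences of the error bound; compare [1, 2].

**Lemma 3.2.** *Suppose that (A2) holds and that the error bound holds at $x^*\in\operatorname{int}\Omega$. For $x$ near $x^*$, let $\bar x$ be a nearest point of $F$. Then*
$$\|c(x)-J(x)(x-\bar x)\|\le h(x)/2,\qquad \|\nabla c(x)c(x)\|\ge h(x)/(2\gamma),\tag{9}$$
*and all nonzero singular values of $J(\bar x)$ are at least $1/\gamma$.*

*Proof.* The first norm in (9) is at most $L_c\gamma^2h^2/2$, which is at most $h/2$ near $x^*$. It follows that $h^2/2\le c^TJ(x-\bar x)\le\gamma h\|J^Tc\|$, which gives the second inequality.

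Let $u\perp\ker J(\bar x)$ be a unit vector, and let $x_t$ be a point of $F$ nearest to $\bar x+tu$. As $t\downarrow0$, the vectors $(x_t-\bar x)/t$ have norm at most 2. They have a cluster point $w$, which lies in $\ker J(\bar x)$. The error bound gives $1\le\|u-w\|\le\gamma\|J(\bar x)u\|$. ∎

**Lemma 3.3.** *Suppose that one of the following holds on the ball of radius $r$ about $x$.*

*(a) $\nabla c$ is $L$-Lipschitz and $\|\nabla c\,c\|\ge\sigma h$, where $\sigma>0$.*

*(b) $c=\Phi\circ g$, where $\nabla g$ is $L$-Lipschitz and has full column rank with singular values at least $\sigma>0$, the map $\Phi$ is $C^1$, and $\Phi'(g(x))$ is injective.*

*Then $\kappa(x)\le\kappa_0:=\max\{L/(2\sigma),2/r\}$.*

*Proof.* Let $p\in\ker J(x)$. The distance in (3) is at most $\|p\|$, so we may assume $\|p\|<1/\kappa_0$.

In case (a), $h(x+p)\le h(x)+L\|p\|^2/2$. Follow the unit speed steepest descent curve of $h$ from $x+p$. While $h>h(x)$ and the curve is in the ball, $h$ decreases at rate at least $\sigma$. The curve therefore reaches the level $h(x)$ within length $\kappa_0\|p\|^2\le\|p\|$. It does not leave the ball, because $2\|p\|<r$.

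In case (b), $\nabla g(x)^Tp=0$. The same argument for $\|g(\cdot)-g(x)\|$ gives a point $z$ within $\kappa_0\|p\|^2$ of $x+p$ with $g(z)=g(x)$. Hence $c(z)=c(x)$. ∎

By (9) and (a), $\kappa(\cdot)$ is bounded near every point where the error bound holds.

The bound in (b) does not depend on $\Phi$. It covers $c=Ag$ for every injective matrix $A$, although the error bound constant and the multipliers can then be arbitrarily large. It also covers $c(x)=(\|x\|^2-1)^3$ at all infeasible points near the unit sphere, although $J=0$ on the sphere.

**Lemma 3.4.** *Under (A3), every $f$-iteration with radius $s$ satisfies*
$$\chi_k/M\le\|d_k\|\le\mu_k,\qquad \pi_k\ge\mu_k\|p_k\|,\qquad \pi_k\ge\mu_k\min\{\mu_k,s\}.$$

*Proof.* The first inequality follows from (5). The subproblem is convex and $0$ is feasible, so $(\nabla f_k+B_kd_k)^Td_k\le0$. Hence $\mu_k^2\ge\|d_k\|^2$. The remaining inequalities follow from $\pi_k=\min\{1,s/\|d_k\|\}\mu_k^2$. ∎

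### 3.2. Well-definedness

The next lemma is the reason why no singular value enters the bounds.

**Lemma 3.5.** *Suppose that (A2) holds. Let $\varrho=\operatorname{dist}(z,\{h\le h_k\})$. Assume that $L_c\varrho^2\le\tau/4$ and that the closed ball of radius $2\varrho$ about $z$ lies in $\Omega$. Then Algorithm 1 returns an $e$ with $\|e\|\le2\varrho$ and $h(z+e)\le h_k+\tau$.*

*Proof.* The claim is clear if the algorithm stops in Step 1. Otherwise choose $e^*$ with $\|e^*\|=\varrho$ and $h(z+e^*)\le h_k$. Then
$$\|c(z)+J(z)e^*\|\le h_k+L_c\varrho^2/2<h_k+\tau/2,$$
so Step 3 is reached.

The maximality of $v$ gives $r(2v)>h_k+\tau/2$. The optimality of $e(2v)$ gives
$$r(2v)^2+2v\|e(2v)\|^2\le(h_k+\tau/2)^2+2v\varrho^2.$$
Thus $\|e(2v)\|\le\varrho$. Every singular value $\sigma$ of $J(z)$ satisfies $\sigma/(\sigma^2+v)\le2\sigma/(\sigma^2+2v)$, so $\|e(v)\|\le2\|e(2v)\|\le2\varrho$. Finally,
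$$h(z+e)\le r(v)+2L_c\varrho^2\le h_k+\tau.\qquad∎$$

**Lemma 3.6.** *Suppose that (A2) and (A3) hold. The trial is accepted in each of the following cases.*

*(a) $\|p_k\|\le\min\{1,\ \mu_k/L_f,\ (\tau/L_c)^{1/2}\}$.*

*(b) The iteration is of type (N), $\kappa(x_k)\le\kappa<\infty$, $\|(I-P_k)\nabla f_k\|\le G$, $\chi_k>\epsilon$ with $0<\epsilon\le\min\{1,G\}$, and*
$$\|p_k\|\le\min\Big\{\frac{\epsilon}{8M(L_f+\kappa G)},\ \Big(\frac{\tau}{4L_c\kappa^2}\Big)^{1/4}\Big\}.\tag{10}$$

*Proof.* Write $p=p_k$.

(a) By convexity, $\|c_k+J_kp\|\le h_k+\tau/2$. Hence $h(z)\le h_k+\tau$ and $e=0$. By Lemma 3.4,
$$f(z)\le f_k-\pi_k+L_f\|p\|^2/2\le f_k-\pi_k/2.$$

(b) By (10), $\|p\|\le1$ and $\kappa\|p\|\le1/(8M)$. By (3), $\varrho\le\kappa\|p\|^2$. Lemma 3.5 therefore applies and gives $\|e\|\le2\kappa\|p\|^2\le\|p\|$ and $h(z+e)\le h_k+\tau$. Since $\|\nabla f_k\|\le M\mu_k+G$ and $\mu_k>\epsilon/M$,
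$$\begin{aligned}f(z+e)-f_k+\pi_k&\le\|\nabla f_k\|\|e\|+2L_f\|p\|^2\\&\le2\kappa M\mu_k\|p\|^2+2(\kappa G+L_f)\|p\|^2\\&\le\tfrac14\mu_k\|p\|+\tfrac14\mu_k\|p\|\le\pi_k/2.\qquad∎\end{aligned}$$

**Lemma 3.7.** *Under (A1) and (A2), the line search (7) ends after a uniformly bounded number of trials, and every $h$-iteration satisfies*
$$\|x_{k+1}-x_k\|\le h_k^{1/2}/2,\qquad h_{k+1}\le h_k-\theta\|\nabla c_kc_k\|^2/h_k.\tag{11}$$
*Here $\theta>0$ depends only on $L_c$ and on upper bounds for $h_k$ and $\|J_k\|$.*

*Proof.* The inequality $\sigma/(\sigma^2+h_k)\le1/(2h_k^{1/2})$ gives $\|w_k\|\le h_k^{1/2}/2$. Moreover,
$$q_k=\|J_kw_k\|^2+h_k\|w_k\|^2\ge\frac{\|J_k^Tc_k\|^2}{\|J_k\|^2+h_k}.$$
For $\alpha\le\min\{1,1/(2L_c),h_k^{-1/2}\}$ we have $\|c_k+\alpha J_kw_k\|^2\le h_k^2-\alpha q_k$, and so
$$h(x_k+\alpha w_k)\le h_k-\frac{\alpha q_k}{2h_k}+\frac{L_c\alpha^2q_k}{2h_k}\le h_k-\frac{\alpha q_k}{4h_k}.$$
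The accepted step sizes are thus bounded away from zero, and (11) follows. ∎

Consequently, within $O(\epsilon^{-2}\log(2+h_0/\epsilon_c))$ evaluations, restoration reaches either $h\le\epsilon_c/2$ or an approximate infeasible stationary point with $\|\nabla c\,c\|\le\epsilon h$.

### 3.3. Global convergence theorem

The two main results follow. The first does not need (A1).

**Theorem 3.8.** *Suppose that (A2) and (A3) hold. Run Algorithm 2 with $h^{\max}=\epsilon_c$ from a point $\hat x$ with $h(\hat x)\le\epsilon_c/2$. Suppose that its iterates satisfy*
$$f(\hat x)-f_k\le\Delta,\qquad \|(I-P_k)\nabla f_k\|\le G,\qquad\kappa(x_k)\le\kappa,\tag{12}$$
*where $\kappa=\infty$ is allowed. Let $0<\epsilon\le\min\{1,\Delta,G\}$, and define $\mathcal N$ by (4). If $N>400M^2\mathcal N$, then some iterate is an $(\epsilon,\epsilon_c)$-KKT point.*

*In particular, if (12) holds at all its $f$-iterations, the fixed tolerance variant stops after at most $3200M^2\mathcal N$ of them.*

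**Theorem 3.9.** *Suppose that Assumption 3.1 holds for Algorithm 3. If a restoration phase does not end, then every accumulation point is infeasible and satisfies $\nabla c\,c=0$. Otherwise $h_k\to0$, and the following hold.*

1. *$d_{k_j}\to0$ and $\chi_{k_j}\to0$.*
2. *Every accumulation point of $\{x_{k_j}\}$ at which the error bound holds is a KKT point.*
3. *If $J$ has constant rank near each accumulation point of $\{x_k\}$, then every accumulation point of the whole sequence is a KKT point.*

Both rest on a counting lemma.

**Lemma 3.10.** *Suppose that (A3) holds and that $f$ decreases by at most $\Delta$ in a sweep. Fix a type, and let $0<\bar s\le\delta\le\min\{1,\Delta\}$. Suppose that every iteration of this type has $\mu_k>\delta$, and is accepted if its radius is at most $\bar s$. Then $N\le10\Delta/(\delta\bar s)$.*

*Proof.* Let $S$ and $U$ count the accepted and rejected iterations of this type. The radius never falls below $\bar s/2$. By Lemma 3.4, each acceptance lowers $f$ by at least $\delta\bar s/4$, so $S\le4\Delta/(\delta\bar s)$. The final radius is $2^{S-U}\ge\bar s/2$. Hence $U\le S+\log_2(2/\bar s)\le S+2\Delta/(\delta\bar s)$. Since $N=S+U$, the claim follows. ∎

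By Lemma 3.6(a), we may always take $\bar s=\min\{\delta/L_f,(\tau/L_c)^{1/2}\}$. Substitute $\tau=h^{\max}/(4N)$ and solve for $N$. If all iterations of one type have $\mu_k>\delta$, we obtain
$$N\le\max\Big\{\frac{10L_f\Delta}{\delta^2},\ \frac{400L_c\Delta^2}{\delta^2h^{\max}}\Big\}.\tag{13}$$

*Proof of Theorem 3.8.* All iterates satisfy $h_k\le\epsilon_c$. Suppose that all have $\chi_k>\epsilon$. Then $\mu_k>\delta:=\epsilon/M$, and (13) gives
$$N\le400M^2(L_f+\Lambda)\Delta/\epsilon^2.$$

If $\kappa<\infty$, we also apply Lemma 3.10 to type (N), with $\bar s$ equal to the right side of (10). According to which term attains the minimum,
$$N\le\frac{80M^2(L_f+\kappa G)\Delta}{\epsilon^2}\qquad\text{or}\qquad N\le\frac{10M\Delta}{\epsilon}\Big(\frac{16L_c\kappa^2N}{\epsilon_c}\Big)^{1/4}.$$
The second alternative implies
$$N\le\Big(\frac{10M\Delta}{\epsilon}\Big)^{4/3}\Big(\frac{16L_c\kappa^2}{\epsilon_c}\Big)^{1/3}\le55M^2\frac{\Delta}{\epsilon^2}(\Lambda\kappa^2\epsilon^2)^{1/3}.$$
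Together these bounds give $N\le400M^2\mathcal N$, which proves the first claim.

Since $\mathcal N\ge1$, the last sweep of the fixed tolerance variant has $N\le800M^2\mathcal N$. All its sweeps together contain at most $4N$ iterations. ∎

*Proof of Theorem 3.9.* If a restoration phase does not end, then $h_k$ is bounded above and bounded away from zero. Summing (11) gives $\nabla c_kc_k\to0$. Otherwise $h_k\le h_j^{\max}$ from sweep $j$ onward, so $h_k\to0$.

(1) Let $\Delta\ge1$ bound the oscillation of $f$ on the iterates, and fix $\delta\in(0,1]$. By (8), inequality (13) fails for all large $j$, so $\mu_{k_j}\le\delta$. Thus $\mu_{k_j}\to0$, and Lemma 3.4 gives the claim.

(2) Let $x_k\to x^*$ along a subsequence of $\{k_j\}$, where the error bound holds at $x^*$. Let $\bar x_k$ be a nearest point of $F$ to $x_k$. By (5), $\nabla c_ky_k$ is bounded. The description of type (R) steps and (9) give
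$$\|y_k\|h_k\le y_k^T(c_k+J_kd_k)\le\|\nabla c_ky_k\|\big(\gamma h_k+\|d_k\|\big)+\|y_k\|h_k/2.$$
Hence $\|y_k\|h_k\to0$, and
$$\chi(\bar x_k)\le\|\nabla f(\bar x_k)+\nabla c(\bar x_k)y_k\|\le M\|d_k\|+\gamma h_k(L_f+L_c\|y_k\|)\to0.$$
By Lemma 3.2, the minimum norm least squares multiplier at $\bar x_k$ has norm at most $\gamma\|\nabla f(\bar x_k)\|$. Any cluster point of these multipliers is a Lagrange multiplier at $x^*$.

(3) The set of accumulation points is compact, and the error bound holds at each of them. By (9), there is a $\sigma>0$ with $\|\nabla c_kc_k\|\ge\sigma h_k$ for all large $k$. By (11), late $h$-iterations reduce $h$ by a fixed factor, and restoration phase $j$ has length $O((h_{j-1}^{\max})^{1/2})$.

By (8), the $h$-iterations have finite total length, so the increases of $f$ are summable. Since $f_k$ is bounded, the decreases of $f$ are summable too.

Suppose that an accumulation point $x^*$ has $\chi(x^*)>0$. By constant rank, $\chi$ is continuous near $x^*$, so $\chi\ge\epsilon>0$ on some ball $V$ about $x^*$. By (6) and Lemma 3.4, every $f$-iteration with $x_k\in V$ satisfies
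$$f_k-f_{k+1}\ge\frac{\epsilon}{4M}\|x_{k+1}-x_k\|.$$
The steps that start in $V$ therefore have finite total length. Since $x^*$ is an accumulation point, the sequence eventually stays in $V$. This contradicts (1). ∎

Under the hypotheses of [18], $\kappa(x_k)$ is bounded for large $k$. Theorem 3.8 and (8) then show that the least $\chi_k$ in sweep $j$ is $O(N_j^{-1/2})$.

## 4. A second order variant

The same correction gives a faster rate when the null spaces vary more smoothly.

**Assumption 4.1.** The functions $f$ and $c$ are $C^2$, and $J$ is $L_c$-Lipschitz and has constant rank on $\mathbb R^n$. Thus $P$ is $C^1$. There is a $K\ge1$ that bounds $\nabla f$, $\nabla^2f$ and the derivative $DP$, and that is a Lipschitz constant for $\nabla^2f$ and $DP$.

If $c=\Phi\circ g$ with $\Phi$ an immersion, then $P$ is determined by $g$. So $K$ does not depend on $\Phi$.

Let $J_k^+$ be the pseudoinverse of $J_k$, and put $W_k=\nabla^2_{xx}\mathcal L(x_k,-(J_k^+)^T\nabla f_k)$.

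**Algorithm 4.** Let $h(\hat x)\le\epsilon_c/2$. For $N=1,2,4,\dots$, start from $\hat x$ with $s=1$ and $\tau=\epsilon_c/(4N)$, and perform $N$ iterations:

1. Let $p$ minimize $\nabla f_k^Tp+\frac12p^TW_kp$ subject to $J_kp=0$ and $\|p\|\le s$.
2. Apply Algorithm 1 to $z=x_k+p-\frac12J_k^+c''(x_k)[p,p]$, and set $x^+=z+e$.
3. If the correction fails or $h(x^+)>h_k+\tau$, halve $s$ and end the iteration.
4. If $\chi(x^+)\le\epsilon$, stop. Otherwise move to $x^+$ if $f(x^+)\le f_k-\epsilon s/16$, and halve $s$ if not.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds, that $f(\hat x)-f\le\Delta$ on $\{h\le\epsilon_c\}$, and that $0<\epsilon\le\min\{1,\Delta\}$. Then Algorithm 4 finds an $(\epsilon,\epsilon_c)$-KKT point within*
$$C_K\Big(\Delta\epsilon^{-3/2}+(\Delta/\epsilon)^{6/5}(L_c/\epsilon_c)^{1/5}\Big)$$
*evaluations, where $C_K$ depends only on $K$.*

*Proof.* Differentiate $JP=0$ and $P^2=P$ at $x_k$. For $p,q\in\ker J_k$ this gives $J_kDP[p]q=-c''[p,q]$ and $P_kDP[p]q=0$. Hence $DP[p]q=-J_k^+c''[p,q]$. Put $\xi=P\nabla f$. Since $DP[p]$ is symmetric,
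$$q^TW_kp=q^T\nabla^2f_kp+\nabla f_k^TDP[p]q=q^TD\xi(x_k)[p].\tag{14}$$

The solution of $\zeta'=P(\zeta)p$, $\zeta(0)=x_k$, keeps $c$ constant. It satisfies $\zeta'(0)=p$ and $\zeta''(0)=DP[p]p$. Also $\|\zeta''(t)-\zeta''(0)\|\le2K^2\|p\|^3$ on $[0,1]$. Hence $\|\zeta(1)-z\|\le K^2s^3$.

Suppose that $L_cK^4s^6\le\tau/4$. Lemma 3.5 gives $\|e\|\le2K^2s^3$ and $h(x^+)\le h_k+\tau$. Since $s\le1$, Taylor's theorem and (14) give a $C\ge1$, depending only on $K$, such that
$$\begin{aligned}f(x^+)&\le f_k+\nabla f_k^Tp+\tfrac12p^TW_kp+Cs^3,\\ \|P_k\xi(x^+)\|&\le\|P_k(\nabla f_k+W_kp)\|+Cs^2,\\ \|P(x^+)-P_k\|&\le Cs.\end{aligned}$$

We now follow Ye's analysis of trust region steps of fixed radius (see [17]). The subproblem has a multiplier $\lambda\ge0$ with $P_k(\nabla f_k+W_kp)=-\lambda p$ and $\lambda(s-\|p\|)=0$, and $W_k+\lambda I$ is positive semidefinite on $\ker J_k$. Its optimal value is therefore at most $-\lambda s^2/2$. Let
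$$s\le\bar s:=\min\big\{\epsilon^{1/2}/(4C),\ (\tau/(4L_cK^4))^{1/6}\big\}.$$
Since $\xi(x^+)=P(x^+)\xi(x^+)$ and $Cs\le1/2$, we obtain
$$\chi(x^+)\le2\lambda s+\epsilon/8,\qquad f_k-f(x^+)\ge\lambda s^2/2-\epsilon s/16.$$
If $\lambda s\le\epsilon/4$, the algorithm stops. Otherwise it moves.

Thus $s\ge\bar s/2$ throughout a run. A run that does not stop has at most $32\Delta/(\epsilon\bar s)$ moves and at most $\log_2(2/\bar s)$ halvings, so $N\le34\Delta/(\epsilon\bar s)$. Substitute $\tau=\epsilon_c/(4N)$, solve for $N$, and sum over the runs. ∎

The first term is the optimal order for unconstrained problems with Lipschitz Hessians [6]. For fixed problem constants it dominates when $\epsilon_c\ge\epsilon^{3/2}$.

## 5. Lower bounds

A *deterministic method* chooses each query point from the values and all derivatives of $f$ and $c$ at its earlier queries. It must work in every dimension, and its output counts as a query. A problem is *admissible* if $f$ and $c$ are $C^\infty$, $c(0)=0$, $J$ is $L_c$-Lipschitz and has constant rank on $\mathbb R^n$, and $f(0)-f\le\Delta$ on $\{h\le\epsilon_c\}$.

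**Theorem 5.1.** *There are absolute constants $c_0>0$ and $K_0$ with the following property. Let $L_f\ge1$, let $L_c,G,\Delta,\epsilon_c>0$ and $\kappa\in(0,\infty]$, and let $0<\epsilon\le\min\{1,\Delta,G\}/9$. Fix a deterministic method for finding an $(\epsilon,\epsilon_c)$-KKT point.*

1. *The method needs at least $c_0\mathcal N$ queries on some admissible problem for which $\nabla f$ is $L_f$-Lipschitz, $\|(I-P)\nabla f\|\le G$ and $\kappa(\cdot)\le\kappa$ everywhere.*
2. *If $\epsilon_c\le c_0L_c\Delta/\epsilon$, the method needs at least $c_0(\Delta/\epsilon)^{6/5}(L_c/\epsilon_c)^{1/5}$ queries on some admissible problem that satisfies Assumption 4.1 with $K=K_0$.*

The main construction is a feasible curve with many small sidesteps in hidden directions. Each sidestep that the method misses adds a fixed amount of infeasibility. The directions are hidden by a resisting oracle in the manner of Nemirovski and Yudin; see [6].

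Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. Fix a smooth $1$-periodic curve $\ell=(\ell_1,\ell_2):\mathbb R\to\mathbb R^2$ with $\ell'\ne0$ everywhere and $\ell(\omega)=(\omega,0)$ near $0$. A regular closed curve containing a segment provides one. Let $C_0\ge1$ bound the first three derivatives of $\varphi$, $\ell_1$ and $\ell_2$.

**Lemma 5.2.** *In the setting of Theorem 5.1, let $T\ge1$ be an integer, $D=\Delta/(6\epsilon)$ and $s=D/(2T)$. Suppose that*
$$0<b\le s/C_0,\qquad TL_cb^2/(15C_0)>\epsilon_c.\tag{15}$$
*Then there is an admissible problem in the variables $x=(t,u)\in\mathbb R\times\mathbb R^{3T}$ on which none of the first $T$ queries is an $(\epsilon,\epsilon_c)$-KKT point. It has the following further properties.*

- *The first three derivatives of $f$ are bounded by $6\epsilon$.*
- *$\kappa(\cdot)\le C_0b/s^2$.*
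- *$\ker J(t,u)$ is spanned by $(1,\Gamma'(t))$, for a curve $\Gamma$ with $\|\Gamma^{(i)}\|\le C_0b/s^i$ for $i=1,2,3$.*

*Proof.* **The problem.** Let $a_1,\dots,a_{2T}\in\mathbb R^{3T}$ be orthonormal vectors, to be chosen below. Put
$$\varphi_i(t)=\varphi(t/s-i+1),\qquad\Gamma(t)=b\sum_i\varphi_i(t)a_i,\qquad\omega_i=a_i^Tu/b-\varphi_i(t).$$
The function $\varphi_i$ is locally equal to $0$ or $1$ outside the cell $I_i=[(i-1)s,is)$. The cells are disjoint, which gives the bounds on $\Gamma^{(i)}$. In particular $\|\Gamma'\|\le1$.

With $A=L_cb^2/(15C_0)$, define
$$f(t,u)=\Delta\ln\big(1+\exp(-t/D)\big),$$
$$c(t,u)=A\Big(\sum_i\varphi(-\omega_i),\ \ \frac ub+\sum_i\Big(\ell_1(\omega_i)-\frac{a_i^Tu}{b}\Big)a_i,\ \ \big(\ell_2(\omega_i)\big)_{i=1}^{2T}\Big).$$
Then $c(0)=0$ and $f(0)-\inf f\le\Delta$. Since $D\ge1$, the first three derivatives of $f$ are at most $\Delta/D=6\epsilon$.

**Rank and curvature.** We have $c=\Phi(w)$ with $w=u-\Gamma(t)$ and $\omega_i=a_i^Tw/b$. Up to constant factors, the last two blocks of $\Phi$ consist of the pairs $\ell(\omega_i)$ and the component of $w$ orthogonal to all $a_i$. Since $\ell'\neq0$, the map $\Phi$ is an immersion. So $J$ has constant rank and the stated kernel.

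Let $p=\alpha(1,\Gamma'(t))$. The point $(t+\alpha,\ u+\Gamma(t+\alpha)-\Gamma(t))$ has the same value of $c$ as $x$, and lies within $C_0b\alpha^2/s^2$ of $x+p$. Since $|\alpha|\le\|p\|$, this bounds $\kappa(x)$.

**The Lipschitz constant.** Along a line with unit speed, $\sum_i\dot\omega_i^2\le4/b^2$ and $\sum_i|\ddot\omega_i|\le C_0/s^2\le1/b^2$. Each of the three blocks of $c$ therefore has second derivative of norm at most $5C_0A/b^2=L_c/3$ along the line. For every unit vector $y$, the symmetric matrix $\nabla^2(y^Tc)$ thus has norm at most $L_c$. So $J$ is $L_c$-Lipschitz.

**The oracle.** Suppose that a point $(t,u)$ has $t\notin I_i$ and $a_i^Tu=0$. Near this point, $\varphi_i$ is the constant $0$ or $1$, and
$$\varphi(-\omega_i)=\varphi_i,\qquad\ell_1(\omega_i)=a_i^Tu/b,\qquad\ell_2(\omega_i)=0.$$
So the value and derivatives of $c$ at that point do not depend on $a_i$.

When a query first has its coordinate $t$ in a cell $I_i$, choose $a_i$ orthogonal to the vectors already chosen and to the $u$-components of all queries so far. Answer each query as if the unchosen vectors were orthogonal to its $u$-component. After $T$ queries, choose the remaining vectors orthonormal, and orthogonal to the chosen ones and to all $T$ $u$-components. The dimension $3T$ permits this. All answers agree with the final problem, and at least $T$ vectors were chosen at the end.

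**Conclusion.** A query with $t<D$ has
$$\chi=\frac{|\partial_tf|}{(1+\|\Gamma'\|^2)^{1/2}}\ge\frac{6\epsilon}{4\sqrt2}>\epsilon.$$
A query with $t\ge D$ has $\omega_i=-1$ for every vector chosen at the end. The first component of $c$ is then at least $AT>\epsilon_c$. ∎

*Proof of Theorem 5.1.* We use the following result of Carmon, Duchi, Hinder and Sidford [6, Theorem 1, $p=1$]. There is an absolute constant $c_1>0$ such that, for all $L,\Delta,\epsilon>0$ and every deterministic method with access to all derivatives, some $C^\infty$ function $g$ with $L$-Lipschitz gradient, $g(0)=0$ and $g\ge-\Delta$ requires at least $c_1L\Delta\epsilon^{-2}$ queries to reach $\|\nabla g\|\le\epsilon$.

(1) We treat the terms of (4) in turn.

First take $f(t,u)=g(u)$ and $c(t,u)=t$, with $L=L_f$. Here $\kappa(\cdot)=0$, $(I-P)\nabla f=0$ and $\chi=\|\nabla g\|$. This gives the bound $c_1L_f\Delta/\epsilon^2$.

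Next let $L=\min\{\kappa G,\Lambda/2\}$, and take $g$ for the parameters $(L,\Delta/2,2\epsilon)$. Put
$$f(t,u)=Gt,\qquad c(t,u)=(L_c/L)\,(Gt-g(u)).$$
On $\{h\le\epsilon_c\}$ we have $f\ge-\Delta/2-L\epsilon_c/L_c\ge-\Delta$, so the problem is admissible. Adjusting $t$ after a null space step shows that $\kappa(\cdot)\le L/(2G)\le\kappa$. Moreover,
$$\chi=\frac{G\|\nabla g\|}{(G^2+\|\nabla g\|^2)^{1/2}},$$
which exceeds $\epsilon$ when $\|\nabla g\|>2\epsilon$. A query to $(f,c)$ is simulated by one query to $g$. This gives a bound of order $\min\{\kappa G,\Lambda\}\Delta/\epsilon^2$, and proves (1) if $\kappa G\ge\Lambda$.

Suppose that $\kappa G<\Lambda$. It remains to obtain a bound of order
$$T_*=\Big(\frac{L_c\kappa^2D^4}{240C_0^3\epsilon_c}\Big)^{1/3},$$
which is an absolute multiple of $(\Delta/\epsilon^2)(\Lambda\kappa^2\epsilon^2)^{1/3}$. If $T_*<2$, there is nothing to prove, because one query is always needed. If $T_*<\kappa D$, then $T_*\le\kappa G\Delta/\epsilon^2$ and the preceding bound suffices.

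Otherwise take $T=\lceil T_*/2\rceil<T_*$ and $b=\kappa s^2/C_0$. Then $\kappa s\le\kappa D/T_*\le1$ and $TL_cb^2/(15C_0)=\epsilon_c(T_*/T)^3$. So (15) holds. Since $6\epsilon\le\min\{L_f,G\}$, the problem of Lemma 5.2 has the required properties. The largest of the three bounds is at least a third of their sum, which proves (1).

(2) Put $T_*=\big(L_cD^6/(960C_0^3\epsilon_c)\big)^{1/5}$. For small $c_0$, the hypothesis gives $T_*\ge2D\ge2$. Take $T=\lceil T_*/2\rceil<T_*$ and $b=s^3/C_0$. Then $s\le1$ and $TL_cb^2/(15C_0)=\epsilon_c(T_*/T)^5$, so (15) holds.

The first three derivatives of $\Gamma$ are bounded by 1. The projector onto the span of $(1,\Gamma')$ therefore has first and second derivatives bounded by an absolute constant. So Assumption 4.1 holds with an absolute $K_0$, and Lemma 5.2 completes the proof. ∎

## 6. Final remarks

Theorem 3.9 removes linearized consistency and the second order condition from the global theorem of [18], and under constant rank it covers all accumulation points. Theorems 3.8 and 5.1 determine the complexity when the conditioning of the constraints is unrestricted. They show that ill-conditioning costs nothing in order when $\epsilon_c\ge\epsilon^2$. For smaller $\epsilon_c$, the dependence $\epsilon_c^{-1/3}$ cannot be avoided.

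These results concern a modified method, not the unchanged Algorithm 3 of [18]. The optimality statement starts from a nearly feasible point and covers deterministic methods only. Steps of type (N) use the exact null space of $J_k$, so a floating point version would need a separate analysis of rank decisions. We claim no local superlinear rate and report no numerical experiments.
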